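\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\def\cC{\mathcal{C}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\bF{\mathbb{F}}
\def\E{\mathsf{E}}
\def\R{\mathbb{R}}
\def\e{\mathrm{e}}
\def\ud{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Aup}{\mathcal{A}^{\uparrow}}
\newcommand{\Adown}{\mathcal{A}^{\downarrow}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Optimal annuitization and the fee-to-wealth ratio]{Optimal Annuitization with finitely many mortality shocks:\\ a short proof via the fee-to-wealth ratio}
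\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Buttarazzi, De Angelis and Stabile determined when an individual with linear utility should exchange their wealth for a lifetime annuity. In their model wealth is a geometric Brownian motion whose growth is dominated by discounting, and the mortality force is an independent, bounded, piecewise constant process with at most $N$ jumps. We give a short proof of their two main theorems, on the regularity of the value function and on the shape of the annuitization region, under the same assumptions. Per unit of wealth, the gain from waiting increases with the ratio of the acquisition fee to wealth. The formula of Boyarchenko and Levendorski\u{\i} for abandoning a monotone stream then supplies an explicit candidate, which we verify directly. All the regimes reduce to one rule: annuitize when the ratio is at or below a level determined by the mortality state.
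\end{abstract}

\maketitle

\section{Introduction}

A retiree who buys a lifetime annuity gives up dividends, capital gains and a possible bequest in return for a secure income. The purchase cannot be undone, and its worth depends on the buyer's health, which may change abruptly. Choosing the date of the purchase is therefore an optimal stopping problem driven by both financial and demographic risk.

Buttarazzi, De Angelis and Stabile \cite{BDS} solve this problem when wealth is a geometric Brownian motion and the mortality force has at most $N$ random jumps. They prove that the value function is a $C^1$ solution of a free boundary problem \cite[Thm.\ 2.6]{BDS}. They also prove that, in each mortality state, the individual annuitizes above a threshold, below a threshold, at once or not at all \cite[Thm.\ 2.7]{BDS}. In this paper we obtain both theorems from one explicit construction.

\subsection{Annuitization models and solution methods}

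The model descends from those of Hainaut and Deelstra \cite{HD} and of De Angelis and Stabile \cite{DS}, where mortality is a deterministic function of age. In \cite{DS} the gain from waiting is already written as a linear combination of wealth and the acquisition fee. For a single shock of known size, Buttarazzi \cite{Bu} builds on \cite{BDS} to obtain closed-form solutions, and separates the regimes by the sign of the constant called $R$ below. For general $N$ we know of no proof other than the one in \cite{BDS}.

That proof uses dynamic programming to obtain nested one-dimensional problems, and general stopping theory to obtain optimal times and interior regularity. Convexity and hitting-time estimates near zero leave five possible geometries, one of which is excluded by a further argument. Smooth fit is derived from the law of the iterated logarithm, and the case without a fee from a change of measure.

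Our argument combines two known ideas. The first is to reduce a homogeneous stopping problem to a ratio, as in McDonald and Siegel \cite{MS}. The second is due to Boyarchenko and Levendorski\u{\i} \cite{BL07,BL08}. They value the option to abandon a monotone stream by applying one Wiener--Hopf factor, taking the positive part and applying the other factor, and they iterate this step in regime-switching models. Lemma \ref{lem:key} is a Brownian case of their formula, which we prove by elementary calculus. Operators of this kind are used in \cite{HD} to compute annuitization boundaries numerically.

\subsection{Mathematical contribution}

Let $x$ be the wealth and $K\in\R$ the fee. The running reward in \cite{BDS} contains the value function after the next jump, and it need not be monotone in $x$. We observe that, once divided by $x$, it is an increasing function of $z=K/x$ on the whole real line, and that this property survives the recursion over jumps. A part of this fact is implicit in the proof of \cite[Prop.\ 5.7]{BDS}, where the fifth geometry is excluded by an inequality saying that, for $K>0$, the value of waiting per unit of wealth is non-increasing in $x$.

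In the variable $z$ we can write down the solution before knowing anything about the value function. The free boundary is the zero of an increasing function, smooth fit holds because the solution is an integral of a continuous function, and the three signs of $K$ are covered by one formula. No dynamic programming principle, no theorem on optimal stopping and no result of \cite{BDS} is used. The probabilistic tools are It\^o's formula and the strong Markov property. We also obtain an equation for the thresholds, which shows that they are proportional to $K$.

\subsection{Structure of the paper}

Section \ref{sec:form} describes the model and states the theorems. Section \ref{sec:fixed} solves a free boundary problem in a fixed mortality state. Section \ref{sec:jumps} iterates that solution and proves the theorems. Appendix \ref{app} contains the proof of a standard first-jump formula.

\section{Problem Formulation}\label{sec:form}

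We work with the Markovian problem \cite[Eq.\ (2.2)]{BDS}, to which the two theorems of that paper refer.

\subsection{Financial and demographic modelling}

Let $B$ be a Brownian motion. Wealth is held in a fund with return $\theta>0$, dividend rate $\alpha\ge0$ and volatility $\sigma>0$. With $\delta\coloneqq\theta-\alpha$, its dynamics and generator are
\[
\mathrm{d}X_t=\delta X_t\ud t+\sigma X_t\ud B_t,\quad X_0=x>0,\qquad \cL\coloneqq\tfrac12\sigma^2x^2\partial_{xx}+\delta x\partial_x .
\]

Fix an integer $N\ge0$ and constants $0<\mu_m\le\mu_M<\infty$. The number of past shocks and the mortality force form a right-continuous Markov jump process $\chi_t=(n_t,\mu_t)$ on $E\coloneqq\{0,\dots,N\}\times[\mu_m,\mu_M]$, independent of $B$. It stays in a state $y=(n,\mu)$ for an exponential time $\xi$ with rate $\lambda_{n+1}\in[0,\infty)$, where $\lambda_{N+1}=0$. It then moves to $(n+1,\mu')$, with $\mu'$ drawn from a probability kernel $q(n,\mu,\cdot)$ independently of $\xi$. The pair $(X,\chi)$ is strong Markov for its augmented filtration $\bF$. We always write $y=(n,\mu)$, and we set
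\[
Jh(y)\coloneqq\lambda_{n+1}\int_{\mu_m}^{\mu_M}h(n+1,\mu')\,q(n,\mu,\mathrm{d}\mu'),
\]
with $Jh(N,\mu)\coloneqq0$. Any other argument of $h$ is held fixed.

\subsection{Optimization problem}

The individual discounts at rate $\rho>0$. Let
\[
D_t\coloneqq\exp\Big(-\int_0^t(\rho+\mu_s)\ud s\Big),\qquad r(y)\coloneqq\rho+\mu+\lambda_{n+1}.
\]
The insurer sells a unit annuity at the price $1/c$, where $c>0$ (in \cite{BDS}, $c=\hat\rho+\hat\mu$). Its money's worth is the positive, bounded function $\hat f(y)\coloneqq c\,\E_y[\int_0^\infty D_t\ud t]$. Given a bequest weight $\nu\in[0,1]$ and a fee $K\in\R$, which is an incentive when negative, the value function is
\begin{equation}\label{eq:V}
V(x,y)\coloneqq\sup_\tau\E_{x,y}\Big[\int_0^\tau D_t(\alpha+\nu\mu_t)X_t\ud t+\ind_{\{\tau<\infty\}}D_\tau\hat f(\chi_\tau)(X_\tau-K)\Big].
\end{equation}
The supremum runs over all $\bF$-stopping times with values in $[0,\infty]$. This is the function $V^N$ of \cite{BDS}. As in that paper, the following condition is in force throughout.

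\begin{assumption}\label{ass}
$\delta<\rho+\mu_m$.
\end{assumption}

We say that a Borel function $h$ on $(0,\infty)\times E$ has \emph{linear growth} if $|h(x,y)|\le C(1+x)$ for a constant $C$. By Assumption \ref{ass}, $\E_{x,y}[D_t(1+X_t)]\le(1+x)\e^{-\varepsilon t}$ for some $\varepsilon>0$. Hence, for such $h$, the function
\[
Uh(x,y)\coloneqq\E_{x,y}\Big[\int_0^\infty D_t\,h(X_t,\chi_t)\ud t\Big]
\]
has linear growth too. Conditioning on the first shock gives the next lemma (see Appendix \ref{app}).

\begin{lemma}\label{lem:jump}
If $h$ has linear growth, then $Uh$ is the only function $v$ of linear growth such that
\begin{equation}\label{eq:jump}
v(x,y)=\E_x\Big[\int_0^\infty\e^{-r(y)t}(h+Jv)(X_t,y)\ud t\Big],\qquad x>0,\ y\in E.
\end{equation}
\end{lemma}

For the constant function $h=c$ we have $Uh=\hat f$, and \eqref{eq:jump} reads
\begin{equation}\label{eq:f}
r\hat f=c+J\hat f.
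\end{equation}

\subsection{Optimal annuitization strategies}

Let $W\coloneqq V-\hat f\,(x-K)$ be the value of waiting, and let $\beta\coloneqq(\alpha+\nu\mu)/(r-\delta)$. The results of \cite{BDS} are expressed through
\begin{align*}
M(x,y)&\coloneqq r\hat fK+(\hat f-\beta)(\delta-r)x+JV(x,y),\\
R(y)&\coloneqq(\hat f-\beta)(\delta-r)+J\Big(\hat f+\frac{R^+}{r-\delta}\Big)(y),
\end{align*}
where $R^+\coloneqq\max\{R,0\}$ and the second line is a backward recursion in $n$. By \eqref{eq:f},
\[
g\coloneqq(\hat f-\beta)(\delta-r)+J\hat f=\alpha+\nu\mu+\delta\hat f-c,
\]
and the two definitions become
\begin{equation}\label{eq:MR}
M=gx+cK+JW,\qquad R=g+J\Big(\frac{R^+}{r-\delta}\Big).
\end{equation}
The first theorem below allows us to extend $V$, $W$ and $M$ continuously to $x=0$. With this extension, the stopping and continuation regions in state $y$ are
\[
\cS_y\coloneqq\{x\ge0:W(x,y)=0\},\qquad\cC_y\coloneqq[0,\infty)\setminus\cS_y.
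\]

\begin{theorem}[Value function]\label{thm:value}
Under Assumption \ref{ass}, for every $y\in E$ and $K\in\R$ the function $V(\cdot,y)$ is convex, Lipschitz and of class $C^1$ on $(0,\infty)$. It belongs to $C^2(\overline{\cC_y}\cap(0,\infty))$ and satisfies
\begin{equation}\label{eq:ODE}
(\cL-r)V=-(\alpha+\nu\mu)x-JV\qquad\text{on }\cC_y\cap(0,\infty).
\end{equation}
\end{theorem}

\begin{theorem}[Optimal annuitization region]\label{thm:region}
Under Assumption \ref{ass}, there is a Borel function $\kappa:E\to\R$, not depending on $K$, such that
\begin{equation}\label{eq:S}
\cS_y=\{x\ge0:K\le\kappa(y)x\}\qquad\text{and}\qquad\sgn\kappa(y)=-\sgn R(y).
\end{equation}
The limit $M(\infty,y)\coloneqq\lim_{x\to\infty}M(x,y)$ exists in $[-\infty,\infty]$. Writing $b\coloneqq K/\kappa(y)$ when $\kappa(y)\ne0$, we have the following cases.
\begin{itemize}
\item[(1)] For $K>0$ we have $M(0,y)>0$.
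\begin{itemize}
\item[(i)] If $R(y)\ge0$, then $M(\infty,y)\in(0,\infty]$, $M(\cdot,y)>0$ on $[0,\infty)$ and $\cS_y=\varnothing$.
\item[(ii)] If $R(y)<0$, then $M(\infty,y)=-\infty$, $b\in(0,\infty)$ and $\cS_y=[b,\infty)$.
\end{itemize}
\item[(2)] For $K<0$ we have $M(0,y)<0$.
\begin{itemize}
\item[(iii)] If $R(y)>0$, then $M(\infty,y)=+\infty$, $b\in(0,\infty)$ and $\cS_y=[0,b]$.
\item[(iv)] If $R(y)\le0$, then $M(\infty,y)\in[-\infty,0)$ and $\cS_y=[0,\infty)$.
\end{itemize}
\item[(3)] For $K=0$ we have $M(x,y)=R(y)x$. If $R(y)\le0$, then $\cS_y=[0,\infty)$. If $R(y)>0$, then $\cS_y=\{0\}$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:value} contains \cite[Thm.\ 2.6]{BDS}. In \cite[Thm.\ 2.7]{BDS} the cases (i)--(iv) are selected by $M(\infty,y)$ instead of $R(y)$. That statement follows from ours, because within each of (1) and (2) the two cases are exhaustive and give limits of opposite signs.

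Economically, $\kappa(y)$ is the largest fee, as a fraction of wealth, at which an individual in state $y$ annuitizes at once. When it is negative, the individual needs an incentive of at least $|\kappa(y)|$ times their wealth. A fixed fee thus becomes acceptable when wealth is high, while a fixed incentive becomes sufficient when wealth is low.

\section{The Free Boundary Problem with Constant Mortality Force}\label{sec:fixed}

In this section $y$ is fixed and $r=r(y)$. Since $r>\max\{0,\delta\}$, the equation $\frac12\sigma^2\gamma(\gamma-1)+\delta\gamma=r$ has roots $\gamma^-<0$ and $\gamma^+>1$. Set
\[
a_+\coloneqq1-\gamma^->1,\qquad a_-\coloneqq1-\gamma^+<0,\qquad\Delta_au(z)\coloneqq u(z)-\frac za\,u'(z).
\]
We have $r-\cL=-\frac12\sigma^2(x\partial_x-\gamma^-)(x\partial_x-\gamma^+)$ and $-\frac12\sigma^2a_+a_-=r-\delta$. If $K\ne0$ and $w(x)=xu(K/x)$, then $(x\partial_x-\gamma^\mp)w=a_\pm x\,(\Delta_{a_\pm}u)(K/x)$. Therefore, wherever $u$ is $C^2$,
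\begin{equation}\label{eq:factor}
(r-\cL)w(x)=(r-\delta)\,x\,(\Delta_{a_+}\Delta_{a_-}u)(K/x),
\end{equation}
and the two factors commute.

Each factor is inverted by an average. For $a\in\{a_+,a_-\}$ and Lipschitz $h:\R\to\R$, let
\[
T_ah(z)\coloneqq\int_0^\infty\e^{-s}h(z\e^{s/a})\ud s.
\]
For $t\in\R$ we have $T_ah(z\e^{t/a})=\e^t\int_t^\infty\e^{-s}h(z\e^{s/a})\ud s$. Differentiation in $t$ shows that
\begin{equation}\label{eq:inverse}
T_ah\text{ is }C^1\quad\text{and}\quad\Delta_aT_ah=h\qquad\text{on }\R\setminus\{0\}.
\end{equation}
We now define
\[
\big(\Aup h(z),\Adown h(z)\big)\coloneqq
\begin{cases}
\big(T_{a_+}h(z),\,T_{a_-}h(z)\big),&z\ge0,\\
\big(T_{a_-}h(z),\,T_{a_+}h(z)\big),&z\le0.
\end{cases}
\]
For either sign of $z$, the value $\Aup h(z)$ is an average of $h$ over points of $[z,\infty)$, and $\Adown h(z)$ is an average over points of $(-\infty,z]$. Both operators preserve the value at $0$. They also preserve monotonicity and multiply Lipschitz constants by at most $\ell\coloneqq a_+/(a_+-1)$. This is clear on each closed half-line, since $\int_0^\infty\e^{-s+s/a}\ud s=a/(a-1)\in(0,\ell]$, and hence it holds on $\R$.

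\begin{lemma}\label{lem:key}
Let $m:\R\to\R$ be Lipschitz, with $z\mapsto m(z)-cz$ non-decreasing, and set
\begin{equation}\label{eq:u}
H\coloneqq\Aup m,\qquad u\coloneqq\frac{\Adown(H^+)}{r-\delta}.
\end{equation}
\begin{itemize}
\item[(a)] The function $u$ is non-decreasing, $u(0)=m(0)^+/(r-\delta)$ and $\Lip(u)\le\ell^2\Lip(m)/(r-\delta)$.
\item[(b)] The function $H$ has a unique zero $\kappa$, and $\sgn\kappa=-\sgn m(0)$. We have $u>0$ on $(\kappa,\infty)$, while $u=0$ and $m\le0$ on $(-\infty,\kappa]$.
\item[(c)] For every $K\in\R$, the function $w(x)\coloneqq xu(K/x)$ is $C^1$ on $(0,\infty)$. Except at the point $K/\kappa$ when $K\kappa>0$, it is $C^2$ and
\begin{equation}\label{eq:w}
(r-\cL)w(x)=x\,m(K/x)\,\ind_{\{K>\kappa x\}}.
\end{equation}
At the exceptional point, $w''$ has finite one-sided limits.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the properties of $\Aup$ and $\Adown$ just listed.

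For (b), note that $\Aup$ maps $z\mapsto cz$ to a function that is linear with positive slope on each half-line. Adding the non-decreasing image of $m(z)-cz$, we see that $H$ is a continuous, strictly increasing bijection of $\R$. Since $H(0)=m(0)$, the claims about $\kappa$ follow. If $z\le\kappa$, then $m(z)\le\Aup m(z)=H(z)\le0$, and $u(z)=0$ because $H^+$ vanishes on $(-\infty,z]$. If $z>\kappa$, the integrand defining $u(z)$ is non-negative, continuous and positive at $s=0$, so $u(z)>0$.

For (c), suppose first that $K=0$. Then $w=u(0)x$ and $(r-\cL)w=m(0)^+x$, which is \eqref{eq:w} by (b). Now let $K\ne0$. On the open half-line containing $K$ we have $\Aup=T_a$ and $\Adown=T_{a'}$, where $\{a,a'\}=\{a_+,a_-\}$. By \eqref{eq:inverse}, $u$ and $H$ are $C^1$ there, with
\[
(r-\delta)\Delta_{a'}u=H\ind_{(\kappa,\infty)},\qquad\Delta_aH=m.
\]
Away from $\kappa$, it follows that $u$ is $C^2$ and $(r-\delta)\Delta_a\Delta_{a'}u=m\ind_{(\kappa,\infty)}$. By \eqref{eq:factor} this is \eqref{eq:w}. Solving \eqref{eq:w} for $w''$ gives the last claim.
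\end{proof}

\section{Optimal Annuitization with Jumps in the Mortality Force}\label{sec:jumps}

\subsection{Construction of the value function}

Guided by \eqref{eq:MR}, for $n=N,N-1,\dots,0$ and $y=(n,\mu)$ we set
\begin{equation}\label{eq:m}
m(z,y)\coloneqq g(y)+cz+Ju(z,y),\qquad z\in\R,
\end{equation}
and we obtain $u(\cdot,y)$ and $\kappa(y)$ from $m(\cdot,y)$ by Lemma \ref{lem:key}. The term $Ju$ vanishes for $n=N$, and otherwise it involves only level $n+1$. The fee $K$ does not enter the construction.

By induction, at each level $u$ is Borel in $(z,\mu)$ and non-decreasing in $z$, and both $u(0,y)$ and $\Lip(u(\cdot,y))$ are bounded in $\mu$. Indeed, these properties pass from level $n+1$ to $m-cz$ at level $n$, because $g$ is bounded and $J$ is a bounded positive kernel. Hence Lemma \ref{lem:key} applies. They then pass to $u$ by part (a) and Fubini's theorem, because $a_\pm$, $\ell$ and $1/(r-\delta)$ are continuous in $\mu\in[\mu_m,\mu_M]$.

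The function $\kappa$ is Borel, since $\{\kappa<z\}=\{u(z,\cdot)>0\}$. By Lemma \ref{lem:key}(a), at $z=0$ the recursion \eqref{eq:m} coincides with the recursion for $R$ in \eqref{eq:MR}. Thus
\begin{equation}\label{eq:m0}
m(0,y)=R(y),\qquad\sgn\kappa(y)=-\sgn R(y).
\end{equation}

\begin{proposition}\label{prop:ver}
For all $x>0$, $y\in E$ and $K\in\R$,
\begin{equation}\label{eq:formula}
V(x,y)=\hat f(y)(x-K)+x\,u(K/x,y),
\end{equation}
and $\tau^*\coloneqq\inf\{t\ge0:K\le\kappa(\chi_t)X_t\}$ is optimal in \eqref{eq:V}.
\end{proposition}

\begin{proof}
Let $v$ be the right-hand side of \eqref{eq:formula}. By \eqref{eq:f},
\[
(r-\cL-J)\big[\hat f\,(x-K)\big]=c(x-K)-\delta\hat fx=(\alpha+\nu\mu)x-(gx+cK).
\]
By \eqref{eq:w} and \eqref{eq:m}, for each $y$ and all but at most one $x$,
\[
(r-\cL-J)\big[xu(K/x,y)\big]=gx+cK-x\,m(K/x,y)\ind_{\{K\le\kappa(y)x\}}.
\]
Adding the two identities gives
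\begin{equation}\label{eq:h}
(r-\cL)v=h+Jv,\qquad h(x,y)\coloneqq(\alpha+\nu\mu)x-x\,m(K/x,y)\ind_{\{K\le\kappa(y)x\}}.
\end{equation}
The functions $v$, $xv_x$ and $h$ have linear growth, by the uniform bounds on $u$ and $m$.

It\^o's formula holds for $C^1$ functions with a locally absolutely continuous derivative \cite[Problem 3.7.3]{KS}. By Lemma \ref{lem:key}(c) we may therefore apply it to $\e^{-r(y)t}v(X_t,y)$, with $y$ fixed. The process $X$ spends zero time at the exceptional point. By linear growth, the stochastic integral is a martingale and $\E_x|\e^{-r(y)t}v(X_t,y)|\to0$ as $t\to\infty$. Hence $v$ satisfies \eqref{eq:jump}, and $v=Uh$ by Lemma \ref{lem:jump}. The strong Markov property now gives, for every $\bF$-stopping time $\tau$,
\begin{equation}\label{eq:dynkin}
v(x,y)=\E_{x,y}\Big[\int_0^\tau D_t\,h(X_t,\chi_t)\ud t+\ind_{\{\tau<\infty\}}D_\tau v(X_\tau,\chi_\tau)\Big].
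\end{equation}

By Lemma \ref{lem:key}(b), $h\ge(\alpha+\nu\mu)x$ and $v\ge\hat f\,(x-K)$. Comparing \eqref{eq:dynkin} with \eqref{eq:V} yields $v\ge V$. Along $(X,\chi)$, the first inequality is an equality before $\tau^*$. The second is an equality at $\tau^*$ on $\{\tau^*<\infty\}$, because $t\mapsto\kappa(\chi_t)X_t$ is right-continuous. So the expected payoff of $\tau^*$ equals $v$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:value} and \ref{thm:region}}

\begin{proof}[Proof of Theorem \ref{thm:value}]
As in \cite{BDS}, we note that for fixed $\tau$ the expectation in \eqref{eq:V} is a non-decreasing affine function of $x$. Thus $V(\cdot,y)$ is convex and non-decreasing. Since $V\le C(1+x)$ by \eqref{eq:formula}, all its slopes lie in $[0,C]$, so it is Lipschitz uniformly in $y$.

By \eqref{eq:formula} and Lemma \ref{lem:key}(b), a point $x>0$ belongs to $\cC_y$ if and only if $K>\kappa(y)x$. The $C^1$ and $C^2$ claims now follow from Lemma \ref{lem:key}(c), and \eqref{eq:ODE} is \eqref{eq:h} restricted to this set.
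\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:region}]
In view of \eqref{eq:m0} and the previous proof, \eqref{eq:S} will follow once we show that $0\in\cS_y$ if and only if $K\le0$. If $K\le0$, then $0\le W(x,y)=xu(K/x,y)\le xu(0,y)$, so $W(0,y)=0$. If $K>0$, the choice $\tau=\infty$ gives $V\ge0$, so $W(0,y)\ge\hat f(y)K>0$. Every description of $\cS_y$ in (1)--(3) is now obtained by solving $K\le\kappa(y)x$ for $x\ge0$.

It remains to prove the claims about $M$. By its definition and Theorem \ref{thm:value}, $M(\cdot,y)$ is convex, so $M(\infty,y)$ exists. By \eqref{eq:MR}, \eqref{eq:m} and \eqref{eq:formula}, we have $M(x,y)=x\,m(K/x,y)$. Moreover $m(0,y)=R(y)$, and the difference quotients of $m(\cdot,y)$ lie in $[c,C']$ for a constant $C'$. Therefore
\[
M(x,y)-R(y)x\quad\text{lies between}\quad cK\quad\text{and}\quad C'K
\]
for all $x>0$, and by continuity for $x=0$. For $K=0$ this says that $M(x,y)=R(y)x$. For $K\ne0$ it shows that $M(0,y)$ has the sign of $K$, that $M(\infty,y)$ is infinite with the sign of $R(y)$ if $R(y)\ne0$, and that $M(\infty,y)$ is finite with the sign of $K$ if $R(y)=0$. Finally, in case (i) it gives $M(\cdot,y)\ge cK>0$.
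\end{proof}

\begin{remark}
The critical ratio $\kappa(y)$ is the unique root of $\Aup m(\cdot,y)$. For example, if $n=N$ and $R<0$, then $m(z)=R+cz$ and the equation is $R+c\kappa\,a_+/(a_+-1)=0$. For $K>0$, using $c=r\hat f$ and $r/(r-\delta)=\gamma^+\gamma^-/(a_+a_-)$, we find
\[
b=\frac K\kappa=\frac{\gamma^+\hat fK}{(\gamma^+-1)(\hat f-\beta)},
\]
which is the constant-mortality threshold in \cite[Sec.\ 3]{BDS}.
\end{remark}

\appendix
\section{Conditioning on the first shock}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:jump}]
Before the first jump time $\xi$ we have $\chi_t=y$ and $D_t=\e^{-(\rho+\mu)t}$. The strong Markov property at $\xi$ gives
\[
Uh(x,y)=\E_{x,y}\Big[\int_0^\infty\ind_{\{t<\xi\}}\e^{-(\rho+\mu)t}h(X_t,y)\ud t+\ind_{\{\xi<\infty\}}\e^{-(\rho+\mu)\xi}\,Uh(X_\xi,\chi_\xi)\Big].
\]
If $\lambda_{n+1}=0$, this is \eqref{eq:jump} for $v=Uh$. Otherwise $X$, $\xi$ and $\chi_\xi$ are independent, and we obtain \eqref{eq:jump} by integrating $\xi$ against $\lambda_{n+1}\e^{-\lambda_{n+1}t}\ud t$ and $\mu_\xi$ against $q(n,\mu,\cdot)$. Uniqueness holds because \eqref{eq:jump} determines $v$ at level $N$, where $Jv=0$, and then at each level $n$ from level $n+1$.
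\end{proof}

\end{document}
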